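# Box Dimension of the Equilibrium Set in Strongly Monotone Generalized Nash Games with One Shared Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nabetani, Tseng and Fukushima represent the generalized Nash equilibria (GNEs) of a game by sampling a parametrized family of variational inequalities. We ask how many optimally placed samples are needed to come within ε of every GNE when no bound on the multipliers is assumed. We treat strongly monotone Lipschitz games with compact convex strategy sets and one separable convex shared constraint. For two players with quadratic costs, the worst-case number is $\Theta(\varepsilon^{-\pi/\varphi})$, where the angle $\varphi\in(0,\pi/2]$ measures the coupling of the costs. Although the family has only one parameter, the GNE set of a single such game can have box dimension arbitrarily close to $\pi/\varphi$. For $N\ge3$ players and condition number κ, the worst-case exponent lies between $N\kappa/2$ and $O(N\kappa\log(N\kappa))$. The upper bounds are independent of the number of variables. With two shared constraints, no such bound exists.

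**Key words.** Generalized Nash equilibrium, parametrized variational inequality, constraint qualification, box dimension, lower bound.

## 1 Introduction

A generalized Nash equilibrium problem (GNEP) with shared constraints usually has many solutions, and the associated variational inequality (VI) finds only special ones [6]. Methods aimed at the whole solution set include optimization reformulations [5], vector optimization [8] and parametrized VIs [7, 14].

For $N$ players and $m$ shared constraints, Nabetani, Tseng and Fukushima [14] introduced a price-directed and a resource-directed family of VIs, each with $(N-1)m$ parameters. They sample these families to obtain a representative set of generalized Nash equilibria (GNEs). Under a constraint qualification (CQ), a bounded set of prices yields all GNEs, but its size is left open. The resource-directed family needs no CQ. The number $(N-1)m$ is also the generic dimension of the set of Fritz John points [4]. One may therefore expect about $\varepsilon^{-(N-1)m}$ well-placed samples to come within ε of every GNE.

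In this paper we show that, without a bound on the prices, the number of parameters does not determine the exponent. We consider strongly monotone Lipschitz games with compact convex strategy sets and separable convex shared constraints. For $m=1$ and two players with quadratic costs, the worst-case exponent is exactly $\pi/\varphi$, where φ is the coupling angle defined in (3). In terms of the condition number κ, the worst case is $(\pi/2+o(1))\sqrt\kappa$. For $m=1$ and $N\ge3$, it is of order $N\kappa$, up to a logarithm. For $m=2$ it grows with the number of variables. The lower bounds concern the GNE set itself, so no other parametrization or adaptive sampling rule can avoid them.

The closest results known to us concern solution paths of convex programs. These can have exponentially many pieces [10]. They can also have infinite length, as shown by Torralba and, for smooth data, by Bolte and Pauwels; see [3]. Giesen et al. [11] give tight bounds for approximating a path in objective value over a bounded parameter interval. We know of no earlier sharp bound on the covering numbers of a GNE set in the absence of a CQ.

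Several ideas are borrowed. The two-player upper bound is a multiplier argument in the spirit of Zames and Falb [16]. A relation between an exponent $p$ and an angle $\pi/p$ is familiar from nonselfadjoint operator theory [12]. The examples use screw lines [15], lacunary embeddings in the manner of Assouad [2], and a correction term of the kind used for rough paths [13]. They resemble vertical curves in the Heisenberg group [1], and they are turned into strategy sets by a simple form of convex interpolation [3]. The bound for $N$ players uses an energy increment argument, as in [9].

Section 2 fixes the setting. Section 3 treats two players, Section 4 treats more players and more constraints, and Section 5 lists what remains open.

Norms are Euclidean. We regard a complex Hilbert space as a real one with inner product $\langle a,b\rangle=\operatorname{Re}(a^*b)$, so that $\mathbb C^d=\mathbb R^{2d}$.

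## 2 Problem Formulation and Assumptions

Player $\nu\in\{1,\dots,N\}$, where $N\ge2$, solves
$$\text{minimize}_{x_\nu}\ \theta_\nu(x_\nu,x_{-\nu})\quad\text{subject to}\quad x_\nu\in X_\nu,\quad g(x):=\sum_{\nu'=1}^N g_{\nu'}(x_{\nu'})\le0,$$
where $g$ has $m$ components. Let
$$X:=\Big\{x\in\prod_\nu X_\nu\ \Big|\ g(x)\le0\Big\}\subseteq\mathbb R^n,\qquad F:=(F_\nu)_{\nu=1}^N,\quad F_\nu:=\nabla_{x_\nu}\theta_\nu .$$
The following assumptions are in force throughout.

**Assumption A.** *Each $X_\nu$ is compact and convex, and $X$ has more than one point. The functions $\theta_\nu(\cdot,x_{-\nu})$ and the components of $g_\nu$ are differentiable and convex.*

**Assumption B.** *On $X$, the mapping $F$ is strongly monotone with modulus $\mu>0$ and Lipschitz continuous with constant $L$.*

We put $\kappa:=L/\mu$ and measure the scale of the costs by
$$V:=\max\{|\langle F_\nu(x),y_\nu-x_\nu\rangle|\ :\ x,y\in X,\ 1\le\nu\le N\}.$$
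We say that the costs are *quadratic* if $F(x)=Qx+q$, where $Q$ has symmetric diagonal blocks $Q_{\nu\nu}$ and $(Q+Q^T)/2$ is positive definite. In this case μ is the least eigenvalue of $(Q+Q^T)/2$, and $L=\|Q\|$. If moreover $g$ is affine and the $X_\nu$ are polytopes, the game is *linear-quadratic*.

Recall that $\mathrm{VI}(F,Y)$ asks for $x\in Y$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in Y$. The resource-directed family consists of the problems $\mathrm{VI}(F,X^\beta)$, where
$$X^\beta:=\prod_\nu\{x_\nu\in X_\nu\mid g_\nu(x_\nu)\le\beta_\nu\},\qquad \sum_\nu\beta_\nu=0.$$
Every GNE solves one of these problems [14, Theorem 3.5]. By Assumption B, each of them has at most one solution.

Let $\mathcal N(\varepsilon)$ be the least number of parameters β whose solutions come within ε of every GNE. Let $\mathcal P(\varepsilon)$ be the largest number of GNEs with pairwise distances greater than ε. Then
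$$\mathcal P(2\varepsilon)\le\mathcal N(\varepsilon)\le\mathcal P(\varepsilon).\tag{1}$$
For the right inequality, sample the points of a maximal separated set of GNEs. The left inequality holds because a ball of radius ε has diameter $2\varepsilon$. It applies equally to points produced by any other method.

The lower and upper *box dimensions* of the GNE set are the lower and upper limits of $\log\mathcal P(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$.

A single constraint orders the equilibria in the following sense.

**Lemma 2.1.** *Let $m=1$, and let $x,y$ be GNEs with $g_\nu(y_\nu)\le g_\nu(x_\nu)$. Then $\langle F_\nu(x),y_\nu-x_\nu\rangle\ge0$. If $N=2$ and $\nu=1$, then also $\langle F_2(y),x_2-y_2\rangle\ge0$.*

*Proof.* The point $(y_\nu,x_{-\nu})$ lies in $X$, so it is a feasible deviation from $x$ for player ν. If $N=2$ and $\nu=1$, it is also a feasible deviation from $y$ for player 2. Both claims are now first-order optimality conditions. □

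## 3 Sampling Bounds for Two Players

In this section $N=2$ and $m=1$. For quadratic costs, put
$$A:=Q_{11}^{-1/2}Q_{12}Q_{22}^{-1/2},\qquad B:=Q_{22}^{-1/2}Q_{21}Q_{11}^{-1/2}.\tag{2}$$
Positive definiteness gives $\|A^T+B\|<2$. We define the *coupling angle* $\varphi\in(0,\pi/2]$ by
$$\cos\varphi=\tfrac12\|A^T+B\|.\tag{3}$$
It is the angle between the two players' coordinate subspaces in the inner product given by $(Q+Q^T)/2$.

Both bounds use the binomial series. For $0<\gamma\le1$, define $w_k$ by $1-(1-\zeta)^\gamma=\sum_{k\ge1}w_k\zeta^k$. Then $w_k\ge0$, $\sum_kw_k=1$, and
$$\sum_{k\ge1}w_k(1-\zeta^k)=(1-\zeta)^\gamma\qquad(|\zeta|\le1).\tag{4}$$
For $\gamma=2\varphi/\pi$ and $0<\xi<2\pi$, we have
$$\psi(\xi):=(1-e^{i\xi})^\gamma=\big(2\sin(\xi/2)\big)^\gamma\,e^{-i\varphi(1-\xi/\pi)}.\tag{5}$$

### 3.1 Upper Bound

**Theorem 3.1.** *For a two-player game with one shared constraint, quadratic costs and coupling angle φ,*
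$$\mathcal N(\varepsilon)\le\mathcal P(\varepsilon)\le\max\left\{1,\ \left(\frac{32V}{(1-\cos\varphi)\mu\,\varepsilon^2}\right)^{\pi/(2\varphi)}\right\}.$$
*In particular, the GNE set has upper box dimension at most $\pi/\varphi$.*

*Proof.* Let $x^1,\dots,x^J$, with $J\ge2$, be GNEs with pairwise distances greater than ε. Order them so that $g_1(x_1^j)$ is nonincreasing, and extend the sequence with period $J$. For $k\ge1$, put
$$T_k:=\frac1J\sum_{j=1}^J\Big(\langle F_1(x^j),x_1^j-x_1^{j+k}\rangle+\langle F_2(x^{j+k}),x_2^{j+k}-x_2^j\rangle\Big).$$
By Lemma 2.1, the summands with $j+k\le J$ are nonpositive. Each of the others is at most $2V$. Hence
$$T_k\le2V\min\{k/J,1\}\le4V\big(1-(1-1/J)^k\big).$$
Take $\gamma=2\varphi/\pi$. By (4),
$$\sum_kw_kT_k\le4VJ^{-\gamma}.\tag{6}$$

To bound this sum from below, use the discrete Fourier expansions
$$Q_{11}^{1/2}x_1^j=\sum_\xi y_\xi e^{ij\xi},\qquad Q_{22}^{1/2}x_2^j=\sum_\xi z_\xi e^{ij\xi},$$
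where $\xi$ ranges over $\{2\pi l/J\mid0\le l<J\}$. The vector $q$ affects only the frequency $\xi=0$, which does not contribute to $T_k$. Parseval's identity and (2) give
$$T_k=\sum_{\xi\ne0}\Big((1-e^{ik\xi})(y_\xi+Az_\xi)^*y_\xi+(1-e^{-ik\xi})(z_\xi+By_\xi)^*z_\xi\Big).$$
Take real parts and conjugate the second term. With $E_\xi:=\|y_\xi\|^2+\|z_\xi\|^2$, we obtain from (4)
$$\sum_kw_kT_k=\sum_{\xi\neq0}\operatorname{Re}\Big(\psi(\xi)\big(E_\xi+z_\xi^*(A^T+B)y_\xi\big)\Big).$$
By (3), $|z_\xi^*(A^T+B)y_\xi|\le E_\xi\cos\varphi$. By (5), the term with index ξ is therefore at least
$$|\psi(\xi)|\,\big(\cos(\varphi(1-\xi/\pi))-\cos\varphi\big)\,E_\xi .$$

The first factor is at least $\sin(\xi/2)$. The second is concave in ξ on $[0,\pi]$, with end values $0$ and $1-\cos\varphi$. On this interval it is thus at least
$$(1-\cos\varphi)\,\xi/\pi\ \ge\ \tfrac12(1-\cos\varphi)\sin(\xi/2).$$
The last bound extends to $[\pi,2\pi]$ by symmetry. Using Parseval's identity again, together with $Q_{\nu\nu}\succeq\mu I$, we get
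$$\sum_kw_kT_k\ge\frac{1-\cos\varphi}{8}\sum_\xi|1-e^{i\xi}|^2E_\xi\ge\frac{(1-\cos\varphi)\mu}{8J}\sum_{j=1}^J\|x^{j+1}-x^j\|^2 .$$
The right-hand side exceeds $(1-\cos\varphi)\mu\varepsilon^2/8$. Comparison with (6) gives the bound on $J$. □

### 3.2 Lower Bound

We first construct curves, and then games whose equilibria lie along them. Put $\eta:=e^{i(\pi/2-\varphi)}$. For $t<t'$, write $\xi=t'-t$ and $\Delta v=v(t')-v(t)$, and similarly for other functions.

**Definition 3.1.** *Let $H$ be a complex Hilbert space. A bounded map $(r,v):[0,1]\to\mathbb R\times H$ is a φ-curve of order γ if, for some $c>0$ and all $0\le t<t'\le1$,*
$$\langle\eta v(t),\Delta v\rangle+\Delta r\ge c\big((\Delta r)^2+\xi\big),\qquad\|\Delta v\|^2\ge c\,\xi^\gamma.\tag{7}$$

**Lemma 3.1.** *Let $0<\varphi\le\pi/2$.*

*(a) There is a φ-curve of order $2\varphi/\pi$.*

*(b) For each $p<\pi/\varphi$, there is a φ-curve with $\dim H<\infty$ whose order γ satisfies $2/\gamma>p$.*

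*Proof.* Suppose first that $\varphi=\pi/2$, so that $\eta=1$. By Assouad's theorem [2], the interval $[0,1]$ with the metric $|t-t'|^{1/2}$ has a bi-Lipschitz embedding $v$ into a finite-dimensional Euclidean space. Put $r(t)=Ct-\frac12\|v(t)\|^2$. Then $(\Delta r)^2=O(\xi)$, and for large $C$,
$$\langle v(t),\Delta v\rangle+\Delta r=C\xi-\tfrac12\|\Delta v\|^2\ge\xi.$$
This proves both parts. From now on let $\varphi<\pi/2$.

(a) Take $\gamma=2\varphi/\pi$, $r(t)=t$ and $v(t)=(\sqrt{w_k}\,e^{ikt})_{k\ge1}\in\ell^2$. By (4), $v(t)^*\Delta v=-\psi(\xi)$. Since $\xi\le1$, formula (5) gives
$$\langle\eta v(t),\Delta v\rangle=-|\psi(\xi)|\sin(\varphi\xi/\pi)\ge-\xi/2,\qquad\|\Delta v\|^2=2\operatorname{Re}\psi(\xi)\ge\xi^\gamma\cos\varphi.$$
Thus (7) holds with $c=\min\{1/4,\cos\varphi\}$.

(b) Fix $\gamma\in(2\varphi/\pi,1)$ with $2/\gamma>p$. For $h>0$ and integers $k$, put
$$a_k:=e^{-kh\gamma/2},\qquad b_k(t):=a_k\exp(ie^{kh}t),\qquad\Psi(\xi):=\sum_{k\ge0}a_k^2\big(1-\exp(ie^{kh}\xi)\big).$$

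We first choose $h$. If the sum defining Ψ is extended over all integers and multiplied by $h\xi^{-\gamma}$, it becomes
$$h\sum_{k\in\mathbb Z}G(kh+\log\xi),\qquad G(u):=e^{-\gamma u}\big(1-\exp(ie^u)\big).$$
The function $G$ is continuous and decays exponentially at both ends. As $h\to0$, these Riemann sums therefore converge, uniformly in $\xi>0$, to
$$\int_0^\infty\lambda^{-1-\gamma}(1-e^{i\lambda})\,d\lambda=\frac{\Gamma(1-\gamma)}{\gamma}\,e^{-i\pi\gamma/2}.$$
Both $\operatorname{Re}e^{-i\pi\gamma/2}$ and $-\operatorname{Re}(\bar\eta e^{-i\pi\gamma/2})=\sin(\pi\gamma/2-\varphi)$ are positive. For fixed $h$, the added terms with $k<0$ change Ψ by $O(\xi)=o(\xi^\gamma)$. We can thus fix $h>0$, $c_1>0$ and $\xi_0\in(0,1]$ such that
$$\operatorname{Re}\Psi(\xi)\ge c_1\xi^\gamma,\qquad-\operatorname{Re}\big(\bar\eta\Psi(\xi)\big)\ge c_1\xi^\gamma\qquad(0<\xi\le\xi_0).\tag{8}$$
Summing two geometric series also gives a constant $C_1$ with
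$$|\Psi(\xi)|\le\sum_{k\ge0}a_k|\Delta b_k|\le\sum_{k\ge0}a_k^2\min\{2,e^{kh}\xi\}\le C_1\xi^\gamma.\tag{9}$$

Next we distribute the functions $b_k$, $k\ge0$, over $d$ coordinates. For $0\le j<d$, let the $j$th coordinate of $v(t)\in\mathbb C^d$ be the sum of $b_k(t)$ over $k\equiv j\pmod d$. Write $\sum'$ for summation over the pairs $0\le k<l$ with $d\mid l-k$, and put
$$R(t):={\sum}'\,\overline{b_k(t)}\,b_l(t),\qquad r(t):=-\operatorname{Re}\big(\bar\eta R(t)\big),\qquad E:={\sum}'a_l|\Delta b_k|.$$
All these series converge absolutely and uniformly. By (9), $E\le C_1\xi^\gamma\sum_{j\ge1}e^{-jdh\gamma/2}$. Choose $d$ so large that $E\le c_1\xi^\gamma/4$ for all $t<t'$.

In the expansion of $v(t)^*\Delta v$, the diagonal terms sum to $-\Psi(\xi)$. Each pair $k<l$ contributes
$$\overline{b_k(t)}\,\Delta b_l+\overline{b_l(t)}\,\Delta b_k=\Delta(\bar b_kb_l)-\overline{\Delta b_k}\,b_l(t')+\overline{b_l(t)}\,\Delta b_k.$$
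In the expansion of $\|\Delta v\|^2$, the diagonal terms sum to $2\operatorname{Re}\Psi(\xi)$, and each pair contributes at most $4a_l|\Delta b_k|$ in absolute value. Therefore
$$|v(t)^*\Delta v+\Psi(\xi)-\Delta R|\le2E,\qquad\big|\|\Delta v\|^2-2\operatorname{Re}\Psi(\xi)\big|\le4E.\tag{10}$$
For $\xi\le\xi_0$, (8) and (10) yield
$$\langle\eta v(t),\Delta v\rangle+\Delta r\ge c_1\xi^\gamma/2,\qquad\|\Delta v\|^2\ge c_1\xi^\gamma.$$
By (9) and (10), we also have $\|\Delta v\|=O(\xi^{\gamma/2})$, and hence $|\Delta R|=O(\xi^{\gamma/2})$. So $(\Delta r)^2+\xi=O(\xi^\gamma)$. Restricting the curve to $[0,\xi_0]$ and rescaling time gives (7). □

The next lemma builds a strategy set in which successive points of the curve become optimal as the available resource $s$ decreases.

**Lemma 3.2.** *Let $(r,v)$ be a φ-curve with constant $c$, and let $a>0$. Let $t_1<t_2<\cdots$ be a finite or infinite sequence in $[0,1]$. Suppose that all $v(t_j)$ lie in a finite-dimensional complex subspace, identified with $\mathbb C^d$, and put $y^j:=\sqrt{c/a}\;v(t_j)$.*

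*Then there are $s_j\in(0,1]$ and $u_j\ge1$ such that the closed convex hull $Y$ of the points $(s_j,u_j,y^j)$ satisfies, for every $j$,*
$$(s_j-1)(s-s_j)+u_j(u-u_j)+\langle a\eta y^j,y-y^j\rangle\ge0\qquad\forall(s,u,y)\in Y\text{ with }s\le s_j.\tag{11}$$
*The norms of the points of $Y$ are bounded in terms of the curve and $a$ only.*

*Proof.* Add a constant to $r$ so that $r\ge0$, and put $u_j:=\sqrt{1+2c\,r(t_j)}$. Define
$$\alpha_{jk}:=u_j(u_k-u_j)+\langle a\eta y^j,y^k-y^j\rangle .$$
For $j<k$, let $\Delta r=r(t_k)-r(t_j)$. Since $u_j+u_k\ge2$, we have $|u_k-u_j|\le c|\Delta r|$. Hence
$$u_j(u_k-u_j)=c\,\Delta r-\tfrac12(u_k-u_j)^2\ge c\,\Delta r-\tfrac12c^2(\Delta r)^2 .$$
By (7), it follows that $\alpha_{jk}\ge\delta_j:=c^2(t_{j+1}-t_j)>0$. If the sequence has a last index $j$, put $\delta_j:=1$.

Choose $W>0$ with $|\alpha_{jk}|\le W$ for all $j,k$. Let $s_1:=1$ and $s_j:=s_{j-1}\delta_j/(W+\delta_j)$. Consider the affine function
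$$\ell_j(s,u,y):=u_j(u-u_j)+\langle a\eta y^j,y-y^j\rangle+\delta_j(s/s_j-1).$$
It vanishes at the $j$th point. At the $k$th point with $k>j$, it is at least $\delta_j-\delta_j=0$. For $k<j$, it is at least $-W+\delta_j(s_{j-1}/s_j-1)=0$. Thus $\ell_j\ge0$ on $Y$.

When $s\le s_j$, we have $\delta_j(s/s_j-1)\le0\le(s_j-1)(s-s_j)$, and (11) follows. The last assertion holds because the curve is bounded. □

**Theorem 3.2.** *Let $0<\varphi\le\pi/2$. Consider two-player games with one affine shared constraint, quadratic costs, coupling angle φ, $\mu=1-\cos\varphi$ and $L=2\cos(\varphi/2)$.*

*(a) There are $c_\varphi,V_\varphi>0$ such that, for every sufficiently small ε, some linear-quadratic game of this kind has $V\le V_\varphi$ and*
$$\mathcal N(\varepsilon)\ge\mathcal P(2\varepsilon)\ge c_\varphi\,\varepsilon^{-\pi/\varphi}.$$

*(b) For each $p<\pi/\varphi$, some game of this kind has a GNE set of lower box dimension greater than $p$.*

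*Proof.* Apply Lemma 3.2 with $a=2\sin\varphi$ to a curve and a sequence specified below. Player 1 chooses $(s,u,y)\in Y$. Player 2 chooses $(s',z)\in[0,1]\times Z$, where $Z:=\{-e^{-i\varphi}y\mid(s,u,y)\in Y\}$. The shared constraint is $s+s'\le1$, and the costs are
$$\begin{aligned}\theta_1&=\tfrac12(s-1)^2+\tfrac12u^2+\tfrac12\|y\|^2+\langle e^{-i\varphi}z,y\rangle,\\ \theta_2&=\tfrac12(s'-1)^2+\tfrac12\|z\|^2+\langle e^{-i\varphi}y,z\rangle .\end{aligned}$$
The diagonal blocks of $Q$ are identities, and $\|A^T+B\|=|e^{i\varphi}+e^{-i\varphi}|=2\cos\varphi$. On $(y,z)$, the operator $Q$ is a normal complex matrix with eigenvalues $1\pm e^{-i\varphi}$. So φ, μ and $L$ are as stated.

We claim that every point
$$x^j:=\big((s_j,u_j,y^j),\ (1-s_j,-e^{-i\varphi}y^j)\big)$$
is a GNE. Player 2 has gradient $(-s_j,0)$ and cannot increase $s'$, so this player is optimal. Player 1 is restricted to $s\le s_j$. Since $1-e^{-2i\varphi}=a\eta$, the gradient of player 1 is $(s_j-1,u_j,a\eta y^j)$, and (11) is exactly the optimality condition. This proves the claim. By (7),
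$$\|x^j-x^k\|\ge\frac{c}{\sqrt a}\,|t_j-t_k|^{\gamma/2}.\tag{12}$$

(a) Use the curve of Lemma 3.1(a) and $t_j=j/J$, $1\le j\le J$. Both strategy sets are polytopes, bounded independently of $J$, so $V$ is also bounded independently of $J$. By (12), the $J$ equilibria are at mutual distance at least $ca^{-1/2}J^{-\varphi/\pi}$. Take the largest $J$ for which this exceeds $2\varepsilon$.

(b) Use the curve of Lemma 3.1(b) and $t_j=1-1/\log(j+2)$, $j\ge1$. The first $J$ times are separated by at least $1/((J+2)\log^2(J+2))$. By (12), the first $J$ equilibria are separated by $J^{-\gamma/2-o(1)}$. This holds for every $J$, so the lower box dimension is at least $2/\gamma>p$. □

**Corollary 3.1.** *Among two-player games with one shared constraint, quadratic costs and condition number at most κ, the supremum of the box dimension (upper or lower) of the GNE set is $(\pi/2+o(1))\sqrt\kappa$ as $\kappa\to\infty$.*

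*Proof.* Choose $x_1,x_2$ with $x_\nu^TQ_{\nu\nu}x_\nu=1$ and $x_1^T(Q_{12}+Q_{21}^T)x_2=2\cos\varphi$. The vectors $(x_1,\pm x_2)$ have equal norms, and the quadratic form of $Q$ takes the values $2(1\pm\cos\varphi)$ on them. Hence $\cot^2(\varphi/2)\le\kappa$, and Theorem 3.1 gives the upper bound. The games of Theorem 3.2(b) have condition number $\cos(\varphi/2)/\sin^2(\varphi/2)\sim4/\varphi^2$, which gives the lower bound. □

**Example 1.** Harker's game [14, Example 3] has $Q_{11}=Q_{22}=2$, $Q_{12}=8/3$ and $Q_{21}=5/4$. Thus $\cos\varphi=47/48$ and $\pi/\varphi\approx15.4$. Another two-player game with the same coupling angle and one linear shared constraint therefore needs more than $\varepsilon^{-15}$ samples for all small ε.

### 3.3 Relation to Price-Directed Parametrization

The price-directed family consists of the problems $\mathrm{VI}(F^\omega,X)$, where $F^\omega_\nu=F_\nu+\omega_\nu\nabla g_\nu$ and
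$$\omega\in\mathcal W:=\{\omega\in\mathbb R_+^2\mid\omega_1\omega_2=0\}.$$
Each $F^\omega$ is continuous and strongly monotone on $X$, so each problem has exactly one solution. The following elementary estimate shows that the exponent $\pi/\varphi$ is caused by large prices.

**Proposition 3.1.** *For $\rho\ge1$, the solutions with $\omega\in\mathcal W$ and $\|\omega\|\le\rho$ form a curve of length at most $C(1+\log\rho)$, where $C$ depends only on the game.*

*Proof.* By symmetry it suffices to treat $\omega=(t,0)$. Let $x(t)$ be the solution. Convexity of $g_1$ gives
$$\langle F(x(t)),y-x(t)\rangle+t\big(g_1(y_1)-g_1(x_1(t))\big)\ge0\qquad\forall y\in X.$$
Put $h(t):=g_1(x_1(t))-\min_{y\in X}g_1(y_1)\geq 0$. Taking $y$ to be a minimizer gives $t\,h(t)\le2V$. Adding the inequalities for $t<t'$, each tested at the other solution, gives
$$\mu\|x(t')-x(t)\|^2\le(t'-t)\big(h(t)-h(t')\big).$$
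By the Cauchy–Schwarz inequality, the length over $[t,t']$ is at most $\sqrt{(t'-t)h(t)/\mu}$. It is therefore finite over $[0,1]$ and at most $\sqrt{2V/\mu}$ over each $[t,2t]$. □

Under the sequentially bounded CQ, a bounded subset of $\mathcal W$ yields all GNEs [14, Theorem 3.4], and the box dimension is then at most one. This CQ holds in linear-quadratic games. So the game in Theorem 3.2(a) has to depend on ε, and the CQ fails in Theorem 3.2(b) whenever $p\ge1$.

**Corollary 3.2.** *Let $1<p<\pi/\varphi$, and take the game of Theorem 3.2(b). For all small ε, any set $\Omega\subseteq\mathcal W$ whose solutions come within ε of every GNE has radius at least $\exp(\varepsilon^{1-p})$.*

*Proof.* Suppose that $\|\omega\|\le\rho$ on Ω, with $\rho\ge1$. The curve of Proposition 3.1 then contains $\mathcal P(3\varepsilon)$ points at mutual distance greater than ε. Hence $(\mathcal P(3\varepsilon)-1)\varepsilon\le C(1+\log\rho)$. For some $p'>p$ and all small ε, we have $\mathcal P(3\varepsilon)\ge\varepsilon^{-p'}$, and the claim follows. □

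## 4 More Players and More Constraints

### 4.1 Upper Bound for Several Players

Now let $m=1$ and $N\ge2$. The costs need not be quadratic. Lemma 2.1 gives one ordering of the GNEs for each player, and these orderings may be unrelated. We handle them together by refining partitions.

Call a set $S$ of GNEs an *$R$-cell* if
$$\|x-x'\|\le R\quad\text{and}\quad|\langle F_\nu(x),x'_\nu-x_\nu\rangle|\le2LR^2\qquad\forall x,x'\in S,\ \forall\nu.$$
Put $K:=\lceil256\kappa\rceil$ and $M:=2NK$.

**Lemma 4.1.** *An $R$-cell contains at most $2M^{NK}$ points with pairwise distances greater than $R/4$.*

*Proof.* Take $J$ such points. Let $x$ be a random vector, defined on $[0,1]$ with Lebesgue measure, that is uniformly distributed over them. Put $f:=F(x)$, and write $\|\cdot\|_2$ for the root mean square norm.

We construct finite partitions $\mathcal A_0,\dots,\mathcal A_K$ of $[0,1]$, starting with the trivial one. For each atom $I$ of $\mathcal A_k$ and each ν, split $I$ into sets $I_{\nu,1},\dots,I_{\nu,M}$ of equal measure, in nondecreasing order of $g_\nu(x_\nu)$. Let $\mathcal A_{k+1}$ be the common refinement of these splittings. Then $\mathcal A_K$ has at most $M^{NK}$ atoms. Let $x^k$ and $f^k$ be the conditional expectations of $x$ and $f$ given $\mathcal A_k$.

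Fix $k<K$ and define a random vector $y$ as follows. On $I_{\nu,l}$, let $y_\nu$ be the mean of $x_\nu$ over $I_{\nu,l-1}$, where $I_{\nu,0}:=I_{\nu,M}$. By Lemma 2.1, $\langle f_\nu,x_\nu-y_\nu\rangle\le0$ on $I_{\nu,l}$ for $l\ge2$. On $I_{\nu,1}$ this quantity is at most $2LR^2$. Hence
$$\mathbb E\langle f,x-y\rangle\le2NLR^2/M=LR^2/K.$$

The vector $y$ is $\mathcal A_{k+1}$-measurable. Within each atom $I$, the values of $y_\nu$ permute the means of $x_\nu$ over sets of equal measure. Thus $\mathbb E[y\mid\mathcal A_k]=x^k$, and Jensen's inequality, applied to each block, gives $\|y-x^k\|_2\le\|x^{k+1}-x^k\|_2$. Consequently,
$$\begin{aligned}\mathbb E\langle f-f^{k+1},x-x^{k+1}\rangle&=\mathbb E\langle f,x-y\rangle+\mathbb E\langle f^{k+1}-f^k,\,y-x^{k+1}\rangle\\&\le LR^2/K+2\|f^{k+1}-f^k\|_2\,\|x^{k+1}-x^k\|_2 .\end{aligned}\tag{13}$$
Apply strong monotonicity to two copies of $x$ that are conditionally independent given $\mathcal A_{k+1}$. This shows that the left-hand side of (13) is at least $\mu\|x-x^{k+1}\|_2^2\ge\mu\|x-x^K\|_2^2$.

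Now sum (13) over $k<K$. Martingale increments are orthogonal, and the variances of $x$ and $f$ are at most $R^2/2$ and $L^2R^2/2$. The Cauchy–Schwarz inequality therefore gives
$$K\mu\|x-x^K\|_2^2\le2LR^2,\qquad\text{so that}\qquad\|x-x^K\|_2^2\le R^2/128.$$
By Markov's inequality, at least $J/2$ of the points lie within $R/8$ of a value of $x^K$. Each value is this close to at most one point. Hence $J/2\le M^{NK}$. □

**Theorem 4.1.** *There is an absolute constant $C$ such that every game with one shared constraint satisfies*
$$\mathcal N(\varepsilon)\le\mathcal P(\varepsilon)\le(2R_0/\varepsilon)^{CN\kappa\log(N\kappa)}\qquad\text{for }0<\varepsilon\le R_0:=\sqrt{2NV/\mu}.$$

*Proof.* Strong monotonicity gives $\mu\|x-x'\|^2\le2NV$ on $X$. Also $V\le2LR_0^2$, so the GNE set is an $R_0$-cell.

By Lemma 4.1, an $R$-cell splits into at most $2M^{NK}$ parts of diameter at most $R/2$. Fix a point $x^\circ$ in a part. For $x$ in that part, the $N$ numbers $\langle F_\nu(x^\circ),x_\nu-x_\nu^\circ\rangle$ lie in $[-2LR^2,2LR^2]$. Dividing this interval into 16 equal pieces divides the part into at most $16^N$ subsets. For $x,x'$ in the same subset,
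$$|\langle F_\nu(x),x_\nu'-x_\nu\rangle|\le LR^2/4+L\|x-x^\circ\|\,\|x'-x\|\le2L(R/2)^2 .$$
Thus an $R$-cell is a union of at most $2^D$ cells of size $R/2$, where
$$D:=1+4N+NK\log_2M=O(N\kappa\log(N\kappa)).$$
After $\lceil\log_2(R_0/\varepsilon)\rceil$ such subdivisions, every cell has diameter at most ε. Hence $\mathcal P(\varepsilon)\le(2R_0/\varepsilon)^D$. □

### 4.2 Lower Bound for Several Players

A third player can take resource from two rivals at once. This raises the dependence on the condition number from $\sqrt\kappa$ to κ.

**Theorem 4.2.** *Let $N\ge3$, $\kappa\ge1$ and*
$$p<\Big\lfloor\frac{N-1}2\Big\rfloor\frac{\pi}{\arcsin(1/\kappa)}.\tag{14}$$
*There is an $N$-player game with quadratic costs, condition number κ and one affine shared constraint whose GNE set has lower box dimension greater than $p$. The right-hand side of (14) is at least $N\kappa/2$.*

*Proof.* Put $k:=\lfloor(N-1)/2\rfloor$, $\varphi:=\arcsin(1/\kappa)$ and $\tau:=\cot\varphi$, so that $1+i\tau=\kappa\eta$. Take a curve from Lemma 3.1(b) with $2k/\gamma>p$. Apply Lemma 3.2 with $a=\kappa$ and $t_j=1-1/\log(j+2)$.

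Group the first $2k$ players in pairs. A player ν with partner $\nu'$ chooses $(s^{(\nu)},u^{(\nu)},y^{(\nu)})\in Y$ and has cost
$$\tfrac12(s^{(\nu)}-1)^2+\tfrac12(u^{(\nu)})^2+\tfrac12\|y^{(\nu)}\|^2+\langle i\tau y^{(\nu')},y^{(\nu)}\rangle .$$
Each remaining player chooses $s^{(\nu)}\in[0,N]$ and has cost $\frac12(s^{(\nu)}-N)^2$. The shared constraint is $\sum_\nu s^{(\nu)}\le N$. The matrix $Q-I$ is skew-symmetric with norm τ, so $\mu=1$ and $L=\sqrt{1+\tau^2}=\kappa$.

Give each pair an arbitrary index $j$, and let both partners play $(s_j,u_j,y^j)$. Let player $N$ take all the remaining resource, and let any other unpaired player take none. The unpaired players are optimal because they cannot increase their shares. A paired player has gradient $(s_j-1,u_j,\kappa\eta y^j)$ and is optimal by (11).

Indices up to $J$ thus give $J^k$ GNEs. As in Theorem 3.2(b), they are separated by $J^{-\gamma/2-o(1)}$. The lower box dimension is therefore at least $2k/\gamma>p$. Finally, $k\ge N/4$ and $\arcsin(1/\kappa)\le\pi/(2\kappa)$. □

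### 4.3 Two Shared Constraints

The restriction $m=1$ cannot be removed from Theorem 3.1 or Theorem 4.1.

**Example 2.** Let $P$ be a continuous map of $[0,1]$ onto the unit ball of $\mathbb R^d$. Player 1 chooses $x_1=(s,y)\in\mathbb R^2\times\mathbb R^d$ from
$$X_1:=\operatorname{conv}\{(t,(1-t)^2,P(t))\mid0\le t\le1\},$$
and player 2 chooses $x_2\in[0,1]^2$. The costs are $\frac12\|x_1\|^2$ and $\frac12\|x_2-(1,1)\|^2$. The two shared constraints are $s+x_2\le(1,1)$. Here $Q=I$, $n=d+4$, and $V$ is bounded independently of $d$.

Fix $t$, and let $x_1=(t,(1-t)^2,P(t))$ and $x_2=(1,1)-s$. Player 2 takes all that is available and is optimal. Any feasible strategy of player 1 is the mean of $(T,(1-T)^2,P(T))$ for a random variable $T\in[0,1]$ with $\mathbb ET\le t$ and $\mathbb E(1-T)^2\le(1-t)^2$. Then
$$(1-t)^2\le(1-\mathbb ET)^2\le\mathbb E(1-T)^2\le(1-t)^2,$$
which forces $T=t$ almost surely. So player 1 has no other feasible strategy, and $(x_1,x_2)$ is a GNE.

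The GNE set thus projects onto the unit ball of $\mathbb R^d$. Comparing volumes gives $\mathcal N(\varepsilon)\ge\varepsilon^{-(n-4)}$.

## 5 Concluding Remarks

Under Assumptions A and B, a game with one shared constraint has a representative set of GNEs whose size is polynomial in $1/\varepsilon$, independently of the multipliers and of the number of variables. The degree of the polynomial must depend on the conditioning of the game. For two players with quadratic costs, it is exactly $\pi/\varphi$ in the worst case.

Our upper bounds count optimally placed samples and do not provide a rule for locating them. Our lower bounds are worst-case constructions that rely on very large prices, and the number of variables in Theorem 3.2(a) may grow with $1/\varepsilon$. It remains open whether the logarithm in Theorem 4.1 can be removed, and what the exact exponent is for two players with nonquadratic costs.
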